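\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}{\mathrm{d_{TV}}}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Lpot}{\Lambda_{\mathrm{pot}}}
\newcommand{\Lmap}{\Lambda_{\mathrm{map}}}
\newcommand{\Lcpl}{\Lambda_{\mathrm{cpl}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp $L^p$ stability of entropic Brenier maps}
\author{Claude}
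\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the Lipschitz constant of the entropic Brenier map, as a function of the target measure, depends on the regularization $\eps\in(0,1]$. The measures are arbitrary probability measures on the unit ball of $\R^d$, $d\ge2$. For every $p\in[1,\infty]$, the optimal constant from $W_p$ to $L^p$ is $\eps^{-1-(d-1)|1/2-1/p|}$, up to factors depending only on $d$. The optimal constant valid in all dimensions is $\exp(|1-2/p|/(3\eps))$, up to powers of $\eps$. Thus the exponential constants known for $p=1$ and $p=\infty$ can be replaced by polynomial ones in each fixed dimension, while the dimension-free polynomial bound of Divol, Niles-Weed, and Pooladian holds for no exponent other than $p=2$. We also find the optimal order of the constants for entropic potentials in the uniform norm and for entropic couplings in total variation. As an application, we show that the one-sample entropic map converges in $L^1$ at the parametric rate, with a constant polynomial in $1/\eps$ in fixed dimension and with no assumption beyond bounded support.
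\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\rho$ and $\mu$ be probability measures on the closed unit ball $B\subset\R^d$. For $\eps>0$, their \emph{entropic coupling} $\pi_\eps^\mu$ is the minimizer of
\[
 \iint\tfrac12\|x-y\|^2\dd\pi(x,y)+\eps\,\mathrm{KL}(\pi\|\rho\otimes\mu)
\]
among couplings of $\rho$ and $\mu$. The \emph{entropic Brenier map} is the conditional mean $T_\eps^\mu(x)=\E[Y\mid X=x]$, where $(X,Y)\sim\pi^\mu_\eps$. It is the substitute for the optimal transport map that one obtains from Sinkhorn's algorithm \citep{PNW21}.

The target is rarely known exactly, so one wants to know how errors in $\mu$ propagate to $T_\eps^\mu$. For $p,q\in[1,\infty]$, let $\Lambda_{p,q}=\Lambda_{p,q}(d,\eps)$ be the least constant such that
\begin{equation}\label{eq:question}
 \|T_\eps^\mu-T_\eps^\nu\|_{L^q(\rho)}\le\Lambda_{p,q}\,W_p(\mu,\nu)
\end{equation}
for all probability measures $\rho,\mu,\nu$ on $B$, where $W_p$ is the $p$-Wasserstein distance. Unregularized Brenier maps are in general only H\"older stable \citep{DM23}. For $p=q=2$ and a uniform or log-concave source, the optimal uniform exponent is $1/3$ \citep{OAI26,WW26}. The growth of $\Lambda_{p,q}$ as $\eps\to0$ measures how much stability the regularization provides.

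The first bounds were exponential in $1/\eps$. \citet{CCL24} control the potentials and their derivatives by $W_2$, and \citet{DDD24} control the potentials by $W_1$. For $p=q=2$, \citet{DNWP24} removed the exponential. They proved that
\begin{equation}\label{eq:dnwp}
 \Lambda_{2,2}\le1+2/\eps
\end{equation}
in every dimension, and that the order $1/\eps$ is attained. Their proof goes through relative entropy and is tied to the exponent $2$. It gives no Lipschitz bound in $W_1$, which charges a small fraction of badly placed mass only in proportion to that fraction. Nor does it give a uniform bound on the map when every target point moves a little. To our knowledge, only exponential constants were available for these two problems when the measures are arbitrary.

The difficulty is that the linearized Schr\"odinger system can have an exponentially small spectral gap, even for measures with two atoms. Any polynomial bound must therefore be proved without using this gap. In this paper we do so, and we show that the resulting bounds are optimal.

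\subsection*{Contributions}

Throughout, $d\ge2$ and $0<\eps\le1$. Our first result is that, for every $p\in[1,\infty]$,
\[
 \Lambda_{p,p}(d,\eps)\asymp_d\eps^{-1-(d-1)\left|\frac12-\frac1p\right|}.
\]
There are no logarithmic factors. In particular,
\begin{align*}
 \|T_\eps^\mu-T_\eps^\nu\|_{L^1(\rho)}&\le C_d\,\eps^{-(d+1)/2}\,W_1(\mu,\nu),\\
 \|T_\eps^\mu-T_\eps^\nu\|_{L^\infty(\rho)}&\le C_d\,\eps^{-(d+1)/2}\,W_\infty(\mu,\nu).
\end{align*}
Theorem~\ref{thm:fixed} treats all pairs $(p,q)$. In fixed dimension, $\Lambda_{p,q}$ is polynomial in $1/\eps$ if and only if $q\le p$. We find its order in that case, and its exponential rate otherwise.

Second, we find the exact exponential rate of the dimension-free constant:
\[
 \lim_{\eps\to0}\ \eps\log\,\sup_d\Lambda_{p,p}(d,\eps)=\frac13\Bigl|1-\frac2p\Bigr|;
\]
see Theorem~\ref{thm:free}. Together, the two theorems show that \eqref{eq:question} holds with a dimension-free polynomial constant if and only if $q\le2\le p$. These are precisely the cases that follow from \eqref{eq:dnwp} by H\"older's inequality.

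Third, the method also settles the corresponding questions for potentials and couplings (Theorem~\ref{thm:others}). For instance,
\[
 \tv(\pi_\eps^\mu,\pi_\eps^\nu)\le C_d\,\eps^{-d/2}\,\tv(\mu,\nu),
\]
and the power $d/2$ is optimal. In Section~\ref{sec:app} we deduce an a posteriori error bound for Sinkhorn's algorithm and a parametric rate for estimating $T_\eps^\mu$ in $L^1(\rho)$, both with polynomial constants in fixed dimension.

The proofs view the derivative of the entropic coupling as an electrical current, whose total length controls the cases $p=1$ and $p=\infty$. In a general network, a unit current can be as long as the number of vertices. An entropic coupling has extra structure. If two edges of the network are close in space, exchanging their endpoints produces two other edges whose product of conductances is not much smaller. A current that returned many times to the same place would therefore be short-circuited. Lemma~\ref{lem:exchange} makes this quantitative, and it yields both the power $(d+1)/2$ and the rate $1/3$. For the lower bounds we pack into the ball a wire that is as long as this mechanism permits.

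\section{Background on entropic optimal transport}\label{sec:background}

We write $c,C$ for positive universal constants and $c_d,C_d$ for positive constants depending only on $d$; the symbol $\asymp_d$ hides constants of the latter kind. We set $\tv(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ and $\osc f=\sup f-\inf f$, and $p'$ is the exponent conjugate to $p$. For measures on a ball of radius $R$, the optimal constant in \eqref{eq:question} is $\Lambda_{p,q}(d,\eps/R^2)$, by scaling.

\subsection{Entropic couplings and potentials}\label{sec:eot}

We use the following standard facts; see \citet{Nutz21}. The coupling $\pi_\eps^\mu$ has density
\[
 \gamma(x,y)=\exp\bigl((\ip xy-\phi_\eps^\mu(x)-\psi_\eps^\mu(y))/\eps\bigr)
\]
with respect to $\rho\otimes\mu$. The \emph{potentials} $\phi_\eps^\mu,\psi_\eps^\mu$ are determined on $B$, up to opposite additive constants, by the equations $\int\gamma(x,\cdot)\dd\mu=\int\gamma(\cdot,y)\dd\rho=1$ for all $x,y\in B$. The forward and backward maps are
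\[
 T_\eps^\mu(x)=\int y\,\gamma(x,y)\dd\mu(y),\qquad S_\eps^\mu(y)=\int x\,\gamma(x,y)\dd\rho(x).
\]
Conversely, a probability measure with density $a(x)b(y)e^{\ip xy/\eps}$ with respect to a product measure, where $\log a$ and $\log b$ are bounded, is the entropic coupling of its own marginals.

The potentials are $1$-Lipschitz. By the Arzel\`a--Ascoli theorem and uniqueness, weak convergence of the marginals implies uniform convergence on $B$ of the normalized potentials and of the maps, and weak convergence of the couplings.

The potentials cancel from the \emph{exchange identity}
\begin{equation}\label{eq:cross}
 \gamma(x,y')\gamma(x',y)=\gamma(x,y)\gamma(x',y')\,e^{-\ip{x-x'}{y-y'}/\eps}.
\end{equation}
Suppose that $\ip{x-x'}{y-y'}\le D$ for all $(x,y),(x',y')$ in a Borel set $E\subset B\times B$. Integrating \eqref{eq:cross} over $(x',y')\in E$ against $\rho\otimes\mu$ gives
\begin{equation}\label{eq:density}
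 \gamma(x,y)\,\pi_\eps^\mu(E)\le e^{D/\eps}\qquad\text{for }(x,y)\in E.
\end{equation}
In particular, $\gamma\le e^{4/\eps}$ everywhere.

\subsubsection*{Related work}

\paragraph{Stability of entropic transport.}
\citet{NW23} proved that entropic couplings are continuous in total variation, and \citet{EN22} gave quantitative bounds in Wasserstein distances. Bounds in relative entropy that are quadratic in $W_2$ appear in \citet{DNWP24} and \citet{CCGT24}. Polynomial bounds on the conditioning of the dual problem are known when a marginal has a suitably regular density on a convex set \citep{CDV24}, and \citet{KW26} prove stability estimates when the Brenier potential is smooth and strongly convex. We make no assumption of this kind. The approach to stability by linearizing the Schr\"odinger system is that of \citet{CL20} and \citet{CCL24}.

\paragraph{Electrical flows.}
The length of unit currents governs the quality of electrical routing. It was bounded in terms of mixing and expansion by \citet{LN09}, who also treat $\ell_p$ norms by interpolation, and by \citet{KM11}. \citet{SRS18} bound its average over the edges of any graph. They also discuss the standard bad example of one edge in parallel with long paths, which inspired our lower bounds. The change of variables $(x,y)\mapsto x+y$ that we use goes back to \citet{Minty62} and was applied to entropic transport by \citet{CPT23}.

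\subsection{The linearized problem as an electrical network}\label{sec:network}

A \emph{configuration} consists of finitely many points $x_i\in B$ and $y_j\in B$, repetitions allowed, with positive probability weights $\rho_i$ and $\mu_j$. We write $\pi_{ij}$, $\phi_i$, $\psi_j$, $T_i$, $S_j$ for its coupling, potentials and maps, and $\E$ for expectation under $\pi$. A matrix of the form $\alpha_i+\beta_j$ is called \emph{additive}, and $\Pi$ is the orthogonal projection of $L^2(\pi)$ onto the additive matrices. Define conductances and a Laplacian by
\[
 \kappa_{ijk}=\frac{\pi_{ij}\pi_{kj}}{\mu_j},\qquad
 (Lu)_i=\sum_{j,k}\kappa_{ijk}(u_i-u_k)=\sum_j\pi_{ij}\bigl(u_i-\E[u\mid j]\bigr).
\]
The matrix $L$ is symmetric and its kernel consists of the constants. By the implicit function theorem, the normalized potentials depend smoothly on the configuration.

Given a vector $u=(u_i)$, an \emph{edge} is a triple $e=(i,j,k)$ with $u_i<u_k$. It has \emph{endpoints} $i,k$, \emph{label} $j$, interval $I_e=[u_i,u_k)$, and current
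\[
 \omega_e=\kappa_{ijk}(u_k-u_i).
\]
We call $u$ a \emph{unit voltage} if $\sum_i|(Lu)_i|\le2$. Since $Lu$ sums to zero, summing it over $\{i:u_i>t\}$ then gives
\begin{equation}\label{eq:level}
 \sum_{e:\,t\in I_e}\omega_e\le1\qquad\text{for every }t\in\R.
\end{equation}
The two quantities that we need to estimate are
\[
 N=\sup\sum_e\omega_e,\qquad \ell=\sup\sum_{e=(i,j,k)}\omega_e\|x_k-x_i\|,
\]
where the suprema are over all configurations in $\R^d$ and all unit voltages. They depend on $d$ and $\eps$, and $\ell\le2N$.

\begin{lemma}\label{lem:linear}
Fix a configuration.
\begin{enumerate}
\item[(a)] Move the points $y_j$ with velocities $v_j$. Let $f_{ij}=\ip{x_i}{v_j}$ and $r=f-\Pi f$. Then
\begin{gather}
 \dot T_i=(Av)_i\coloneqq\E[v\mid i]+\eps^{-1}\E[\,r\,y\mid i],\label{eq:A}\\
 r_{ij}=f_{ij}-\dot\phi_i-\dot\psi_j=\ip{x_i-S_j}{v_j}-\bigl(\dot\phi_i-\E[\dot\phi\mid j]\bigr),\label{eq:r}\\
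 (L\dot\phi)_i=\sum_{j,k}\kappa_{ijk}\ip{x_i-x_k}{v_j}.\label{eq:Lphi}
\end{gather}
\item[(b)] Instead, move the weights $\rho_i$ with velocities $s_i$ that sum to zero, and let $Lu=s$. Then
\[
 \dot\pi_{ij}=\sum_k\kappa_{ijk}(u_i-u_k),\qquad
 \mu_j\dot S_j=\sum_{i,k:\,u_i<u_k}\omega_{(i,j,k)}(x_k-x_i).
\]
\item[(c)] With $\dot\phi$ from (a) and $\dot S$ from (b), $\sum_is_i\dot\phi_i=\sum_j\mu_j\ip{v_j}{\dot S_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $\eps\dot\pi_{ij}/\pi_{ij}=f_{ij}-\dot\phi_i-\dot\psi_j$. The weights are fixed, so this matrix has conditional mean zero given $i$ and given $j$. Hence it equals $f-\Pi f$, and differentiating $T_i=\sum_j\pi_{ij}y_j/\rho_i$ gives \eqref{eq:A}. The condition given $j$ determines $\dot\psi_j$ and yields \eqref{eq:r}. The condition given $i$ is then \eqref{eq:Lphi}.

In (b), $\dot\pi_{ij}/\pi_{ij}$ is additive with conditional mean zero given $j$, so it has the form $u_i-\E[u\mid j]$. The row sums give $Lu=s$. The formula for $\dot S_j$ follows by pairing the terms $(i,j,k)$ and $(k,j,i)$. The same pairing in $\sum_i(Lu)_i\dot\phi_i=\sum_iu_i(L\dot\phi)_i$ proves (c).
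\end{proof}

\section{Main results}\label{sec:main}

For $1\le q\le p\le\infty$, let
\[
 \theta=\theta(p,q)=\max\Bigl\{0,\ \frac12-\frac1q,\ \frac1p-\frac12\Bigr\}
\]
be the distance from $1/2$ to the interval $[1/p,1/q]$.

\begin{theorem}[Stability in fixed dimension]\label{thm:fixed}
Let $d\ge2$, $0<\eps\le1$ and $p,q\in[1,\infty]$. If $q\le p$, then
\[
 c_d\,\eps^{-1-(d-1)\theta}\le\Lambda_{p,q}\le C_d\,\eps^{-1-(d-1)\theta}.
\]
If $q>p$, then
\[
 \tfrac14\,e^{4(1/p-1/q)/\eps}\le\Lambda_{p,q}\le C_d\,\eps^{-1-d/2}\,e^{4(1/p-1/q)/\eps}.
\]
\end{theorem}

\begin{theorem}[Dimension-free stability]\label{thm:free}
Let $0<\eps\le1$ and $1\le q\le p\le\infty$. Then
\[
 c\,\eps^{8}\,e^{2\theta/(3\eps)}\le\sup_{d\ge2}\Lambda_{p,q}(d,\eps)\le C\,\eps^{-2}\,e^{2\theta/(3\eps)}.
\]
\end{theorem}

Next, let $\Lpot$, $\Lmap$ and $\Lcpl$ be the least constants such that, for all probability measures $\rho,\mu,\nu$ on $B$,
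\begin{align*}
 \osc_B(\phi_\eps^\mu-\phi_\eps^\nu)&\le\Lpot\,W_\infty(\mu,\nu),\\
 \|T_\eps^\mu-T_\eps^\nu\|_{L^1(\rho)}&\le\Lmap\,\tv(\mu,\nu),\\
 \tv(\pi_\eps^\mu,\pi_\eps^\nu)&\le\Lcpl\,\tv(\mu,\nu).
\end{align*}

\begin{theorem}[Potentials and total variation]\label{thm:others}
Let $d\ge2$ and $0<\eps\le1$. Then
\[
 \Lpot=\Lmap\asymp_d\eps^{-(d-1)/2},\qquad\Lcpl\asymp_d\eps^{-d/2}.
\]
The supremum over $d$ of each of these constants lies between $c\,\eps^8e^{1/(3\eps)}$ and $C\eps^{-1}e^{1/(3\eps)}$.
\end{theorem}

\subsection{Proof of the upper bounds}\label{sec:upper}

We reduce to the linearized problem, estimate $N$ and $\ell$, and then interpolate. We write $\|A\|_{p\to q}$ for the norm of the operator \eqref{eq:A} from $L^p(\mu;\R^d)$ to $L^q(\rho;\R^d)$.

\begin{prop}\label{prop:reduction}
With suprema over all configurations in $\R^d$, and with the notation of Lemma~\ref{lem:linear},
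\begin{gather*}
 \Lambda_{p,q}=\sup\|A\|_{p\to q}=\Lambda_{q',p'},\\
 \Lpot=\Lmap=\sup_{\|v\|_\infty\le1}\osc\dot\phi\le\ell,\qquad
 \Lcpl=\sup_{s\neq0}\frac{\sum_{i,j}|\dot\pi_{ij}|}{\sum_i|s_i|}\le N.
\end{gather*}
\end{prop}

\begin{proof}
The class of configurations is unchanged when source and target are interchanged. We may therefore study $\Lmap$ and $\Lcpl$ by varying the source and looking at the backward map, as in Lemma~\ref{lem:linear}(b).

We first show that each Lipschitz constant is the supremum of the norms of the corresponding derivatives. Differentiating the Lipschitz inequality bounds the derivative at every configuration of distinct interior points, and hence at all configurations by continuity.

For the converse, suppose first that $\rho,\mu,\nu$ are finitely supported. In the Wasserstein case, let $j$ index the atoms of an optimal coupling of $\mu$ and $\nu$, and move each $y_j$ along the corresponding segment. Then $\|v\|_p=W_p(\mu,\nu)$ at all times, and we integrate the bound on the derivative. In the total variation case, we interpolate the weights linearly. For general measures, push forward by maps $B\to B$ with finite range that tend uniformly to the identity. This changes $W_p$ by $o(1)$ and does not increase $\tv$. We pass to the limit using Section~\ref{sec:eot} and the weak lower semicontinuity of $\tv$. To control the oscillation on all of $B$, add to the approximate source two atoms of vanishing mass at any two prescribed points.

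By \eqref{eq:A}, for any vectors $w_i$,
\[
 \sum_i\rho_i\ip{w_i}{(Av)_i}=\E\ip wv+\eps^{-1}\E\bigl[\ip wy\,(\mathrm{Id}-\Pi)\ip xv\bigr].
\]
This expression is symmetric in source and target. Thus the adjoint of $A$ is the operator $A$ of the interchanged configuration, and $\Lambda_{p,q}=\Lambda_{q',p'}$.

Taking the supremum in Lemma~\ref{lem:linear}(c) over $\|v\|_\infty\le1$ and $\sum|s_i|\le2$ gives $\Lpot=\Lmap$. For such $s$, Lemma~\ref{lem:linear}(b) gives $\sum_j\mu_j\|\dot S_j\|\le\ell$ and $\sum|\dot\pi_{ij}|\le2N$.
\end{proof}

We come to the main estimate. For edges $e=(i,j,k)$ and $e'=(i',j',k')$, set
\[
 \Delta(e,e')=\min\bigl\{\ip{x-x'}{y_j-y_{j'}}:\ x\in\{x_i,x_k\},\ x'\in\{x_{i'},x_{k'}\}\bigr\}.
\]
The next lemma says that a set of edges can carry a large total current only if it contains many parts that are far from each other in the sense of $\Delta$.

\begin{lemma}[Short circuits]\label{lem:exchange}
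Let $u$ be a unit voltage, let $m,n\ge1$ be integers, and let $\cA$ be a set of edges with $\omega(\cA)\coloneqq\sum_{e\in\cA}\omega_e\ge3mn$. Then there are probability measures $\xi_1,\dots,\xi_m$ on $\cA$ such that
\begin{equation}\label{eq:far}
 \iint\Delta\dd\xi_P\dd\xi_Q\ge2\eps\log(n^3/4)
\end{equation}
for all but at most $2m$ of the unordered pairs of distinct indices $P,Q$.
\end{lemma}

\begin{proof}
\emph{Step 1: slices.} Let $t_0=\min u$. Given $t_{a-1}$, let $t_a$ be the least $t$, if there is one, such that the edges of $\cA$ with $I_e\subset[t_{a-1},t)$ carry current at least $1$. Call this set of edges $\cA_a$.

The edges of $\cA$ whose interval has its right end in $(t_{a-1},t_a]$ carry current at most $3$. Indeed, by \eqref{eq:level}, those whose interval contains $t_{a-1}$ carry at most $1$, and so do those whose interval ends at $t_a$. The others carry less than $1$, by minimality of $t_a$. Likewise, when the construction stops, the remaining edges carry less than $2$. Since $\omega(\cA)\ge3mn$, the construction runs for at least $mn$ steps. We obtain \emph{slices} $J_a=[t_{a-1},t_a]$, $1\le a\le mn$, of lengths $\lambda_a>0$.

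\emph{Step 2: blocks.} Group the slices into $m$ \emph{blocks} of $n$ consecutive slices. We identify a block with the union of its slices. For a block $P$, let $\xi_P$ be the average, over its slices, of the probability measures $\omega|_{\cA_a}/\omega(\cA_a)$.

Call a pair of blocks \emph{bad} if the distance between them is less than the length of the shorter one. On each side of a block $P$, at most one block at least as long as $P$ forms a bad pair with $P$, since it would separate a second one from $P$. So there are at most $2m$ bad pairs.

Fix a pair $P,Q$ that is not bad, with $P$ no longer than $Q$, and let $G>0$ be their distance. Below, $a$ ranges over the slices of $P$ and $b$ over those of $Q$. Let $G_b$ be the distance from $P$ to $J_b$, and put
\[
 \chi_{ab}=\frac{G_b(G_b+\lambda_b)}{\lambda_a\lambda_b}.
\]
The sum over $b$ of the reciprocals telescopes:
\[
 \sum_{a,b}\frac1{\chi_{ab}}=\sum_a\lambda_a\sum_b\Bigl(\frac1{G_b}-\frac1{G_b+\lambda_b}\Bigr)\le\frac{\sum_a\lambda_a}G\le1.
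\]
Hence the geometric mean of the $n^2$ numbers $\chi_{ab}$ is at least $n^2$.

\emph{Step 3: exchanging endpoints.} Let $\omega_{ab}$ be the total current of all edges, in $\cA$ or not, whose endpoints have voltages in $J_a$ and $J_b$ respectively. Take $e\in\cA_a$ and $e'\in\cA_b$. Exchange an endpoint of $e$ with an endpoint of $e'$, choosing the two that attain the minimum in $\Delta(e,e')$, and keep the labels in place. This produces edges $\tilde e,\tilde e'$ that are both counted in $\omega_{ab}$. The map $(e,e')\mapsto(\tilde e,\tilde e')$ is injective, because $e$ consists of the label of $\tilde e$ and the two endpoints with voltage in $J_a$, and similarly for $e'$. By \eqref{eq:cross},
\[
 \kappa_{\tilde e}\kappa_{\tilde e'}=\kappa_e\kappa_{e'}\exp(-\Delta(e,e')/\eps).
\]
Let $g\le\lambda_a$ and $g'\le\lambda_b$ be the lengths of $I_e$ and $I_{e'}$, and let $H\ge G_b$ be their distance. The product of the lengths of $I_{\tilde e}$ and $I_{\tilde e'}$ is either $H(H+g+g')$ or $(H+g)(H+g')$. In both cases it is at least $H(H+g')\ge\chi_{ab}\,gg'$. Therefore
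\[
 \omega_{ab}^2\ge\sum_{e\in\cA_a,\,e'\in\cA_b}\omega_{\tilde e}\,\omega_{\tilde e'}
 \ge\chi_{ab}\sum_{e\in\cA_a,\,e'\in\cA_b}\omega_e\,\omega_{e'}\exp(-\Delta(e,e')/\eps)
 \ge\chi_{ab}\exp(-\Delta_{ab}/\eps).
\]
Here $\Delta_{ab}$ is the $\omega\otimes\omega$-average of $\Delta$ over $\cA_a\times\cA_b$. The last step uses Jensen's inequality and $\omega(\cA_a),\omega(\cA_b)\ge1$.

\emph{Step 4: conclusion.} The intervals of all edges counted in the $\omega_{ab}$ contain a common point between $P$ and $Q$. A voltage lies in at most two slices, so each edge is counted at most four times. By \eqref{eq:level} and the inequality between arithmetic and geometric means,
\[
 4\ge\sum_{a,b}\omega_{ab}\ge n^2\cdot n\cdot\exp\Bigl(-\frac1{2\eps}\iint\Delta\dd\xi_P\dd\xi_Q\Bigr).
\]
This is \eqref{eq:far}.
\end{proof}

\begin{prop}[Length of a unit current]\label{prop:length}
For $0<\eps\le1$,
\[
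 N\le C_d\,\eps^{-d/2},\qquad\ell\le C_d\,\eps^{-(d-1)/2},\qquad N\le C\eps^{-1}e^{1/(3\eps)}.
\]
\end{prop}

\begin{proof}
Fix a unit voltage. We use the inequality
\begin{equation}\label{eq:minty}
 \ip{x-x'}{y-y'}\le\tfrac14\|(x+y)-(x'+y')\|^2.
\end{equation}

For $z\in\R^d$, let $\cA(z)$ be the set of edges $(i,j,k)$ for which the segment $y_j+[x_i,x_k]$ passes within distance $\sqrt\eps$ of $z$. The minimum defining $\Delta$ is unchanged if $x$ and $x'$ range over the whole segments $[x_i,x_k]$ and $[x_{i'},x_{k'}]$. So \eqref{eq:minty} gives $\Delta\le\eps$ on $\cA(z)\times\cA(z)$. If $\omega(\cA(z))\ge36$, we could apply Lemma~\ref{lem:exchange} with $m=6$ and $n=2$. At most $12$ of the $15$ pairs are exceptional, and any other pair would give $\eps\ge2\eps\log2$, which is false. Thus
\[
 \omega(\cA(z))<36\qquad\text{for every }z.
\]
The set $\cA(z)$ is empty for $\|z\|>3$. Let $V_d$ denote the volume of the unit ball of $\R^d$. Integrating in $z$, and using the formula for the volume of a tube around a segment, we obtain
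\[
 \sum_{e=(i,j,k)}\omega_e\Bigl(V_d\,\eps^{d/2}+V_{d-1}\,\eps^{(d-1)/2}\|x_k-x_i\|\Bigr)\le36\cdot3^dV_d.
\]
This proves the first two bounds.

For the third, let $m=\lceil10/\eps\rceil$ and suppose that $\sum_e\omega_e\ge3mn$ for an integer $n\geq1$. Apply the lemma to the set of all edges. For $e=(i,j,k)$ put $Z_e=x_i+y_j$. By \eqref{eq:minty}, $\Delta(e,e')\le\frac14\|Z_e-Z_{e'}\|^2$. The right side is nonnegative, and since $\|Z_e\|\le2$, its mean under $\xi\otimes\xi$ is at most $2$ for every probability measure $\xi$. Take $\xi=\frac1m\sum_P\xi_P$. At least $m^2-5m$ ordered pairs satisfy \eqref{eq:far}, so
\[
 2\eps\log(n^3/4)\le\frac{2}{1-5/m}\le2+2\eps.
\]
Hence $n\le(4e)^{1/3}e^{1/(3\eps)}$, which gives the claim.
\end{proof}

The case $q>p$ requires one more endpoint estimate.

\begin{prop}\label{prop:corner}
Every configuration satisfies $\|A\|_{1\to\infty}\le C\eps^{-1}(1+N)e^{4/\eps}$.
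\end{prop}

\begin{proof}
Put $\Gamma=e^{4/\eps}$, so that $\pi_{ij}\le\Gamma\rho_i\mu_j$. Let $\|v\|_1\le1$, $u=\dot\phi$ and $\bar u_j=\E[u\mid j]$. By \eqref{eq:Lphi}, $|(Lu)_i|\le2\sum_j\pi_{ij}\|v_j\|$. Hence $|(Lu)_i|\le2\Gamma\rho_i$, and $u$ is a unit voltage. In particular $\E|u-\bar u|\le2N$.

Normalize $u$ to have median zero under $\rho$, and let $U=u_{i_0}$ be its maximum. Define
\begin{align*}
 I_+&=\{u\ge U-8\Gamma\},& J_+&=\{\bar u\ge U-4\Gamma\},\\
 I_-&=\{u\le0\},& J_-&=\{\bar u\le8N\}.
\end{align*}
We apply Markov's inequality three times. Since $\E[U-\bar u\mid i_0]=(Lu)_{i_0}/\rho_{i_0}\le2\Gamma$, we have $\pi(J_+\mid i_0)\ge1/2$, and so $\mu(J_+)\ge1/(2\Gamma)$. For $j\in J_+$ we have $\pi(I_+\mid j)\ge1/2$, and so $\pi(I_+\times J_+)\ge1/(4\Gamma)$. Finally, $\pi(I_-\times J_-)\ge1/4$. By \eqref{eq:cross},
\[
 \pi(I_+\times J_-)\,\pi(I_-\times J_+)\ge\Gamma^{-1}\pi(I_+\times J_+)\,\pi(I_-\times J_-)\ge(4\Gamma)^{-2}.
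\]
One of the two sets on the left thus has mass at least $1/(4\Gamma)$, and $|u-\bar u|\ge U-8\Gamma-8N$ on both. It follows that $U\le8(\Gamma+N+\Gamma N)$. The same argument applies to $-u$, so $\osc u\le C(1+N)\Gamma$. By \eqref{eq:A} and \eqref{eq:r}, $\|Av\|_\infty\le\Gamma+\eps^{-1}(2\Gamma+\osc u)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:fixed}--\ref{thm:others}]
For Theorem~\ref{thm:others}, combine Propositions~\ref{prop:reduction} and~\ref{prop:length}.

Since $\|r\|_{L^2(\pi)}\le\|f\|_{L^2(\pi)}\le\|v\|_2$, formula \eqref{eq:A} gives $\Lambda_{2,2}\le1+1/\eps$, which recovers \eqref{eq:dnwp}. By \eqref{eq:r} and Proposition~\ref{prop:reduction}, $|r_{ij}|\le(2+\ell)\|v\|_\infty$, and so
\[
 \Lambda_{1,1}=\Lambda_{\infty,\infty}\le1+(2+\ell)/\eps.
\]
The Riesz--Thorin theorem holds for vector-valued functions \citep[Theorem~2.2.1]{HNVW16}, and complexification costs at most a factor $2$. Applying it to each operator $A$ gives
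\begin{equation}\label{eq:diag}
 \Lambda_{\tau,\tau}\le C\eps^{-1}(1+\ell)^{|1-2/\tau|}\qquad(1\le\tau\le\infty).
\end{equation}
If $q\le p$, choose $\tau\in[q,p]$ with $|1/2-1/\tau|=\theta$. Then $\Lambda_{p,q}\le\Lambda_{\tau,\tau}\le C\eps^{-1}(1+\ell)^{2\theta}$. Proposition~\ref{prop:length} and $\ell\le2N$ give the stated bounds.

If $q>p$, put $t=1/p-1/q$. Then $(1/p,1/q)=t\,(1,0)+(1-t)(1/\tau,1/\tau)$ for some $\tau\in[1,\infty]$, and we interpolate between Proposition~\ref{prop:corner} and \eqref{eq:diag}.
\end{proof}

\subsection{Proof of the lower bounds}\label{sec:lower}

We prescribe the coupling and let it determine the marginals. An \emph{$(n,\eta)$-chain} consists of points $x_1,\dots,x_n$ and $y_0,\dots,y_n$ in $B$, and numbers $\phi_a,\psi_b$, such that the matrix
\[
 K_{ab}=\exp\bigl((\ip{x_a}{y_b}-\phi_a-\psi_b)/\eps\bigr)
\]
satisfies, for $1\le a\le n$,
\begin{equation}\label{eq:chain}
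 K_{a,a-1}=K_{aa}=1,\qquad\sum_{b\notin\{a-1,a\}}K_{ab}(1+|a-b|)^2\le\eta.
\end{equation}
Thus $y_0,x_1,y_1,\dots,x_n,y_n$ is a wire, and $\eta$ measures its leakage. Divided by its total mass, $K$ is the entropic coupling of a configuration.

\begin{lemma}\label{lem:chain}
There is a universal $c_0\in(0,1/8]$ for which the following holds. Suppose that an $(n,\eta)$-chain exists in $\R^d$.
\begin{enumerate}
\item[(a)] If $\eta\le1/8$, then $\Lcpl\ge n/2$.
\item[(b)] Let $0<\sigma\le1$. Suppose that $\eta\le c_0\sigma^4$, $n\ge1/(c_0\sigma^2)$, $\psi\equiv0$, and
\begin{equation}\label{eq:spread}
 \|x_{a+1}-x_a\|\ge\sigma\quad(1\le a<n),\qquad
 \Bigl\|\sum_{b=0}^n(b-n/2)\,y_b\Bigr\|\ge\sigma n(n+1).
\end{equation}
Then $\Lpot\ge\sigma n/2$, and $\Lambda_{\infty,q}\ge c\,\sigma^6\eps^{-1}n^{1-2/q}$ for all $q\in[1,\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\|h\|_K^2=\sum K_{ab}h_{ab}^2$. If $h_{ab}=\alpha_a+\beta_b$ is additive, then summing along the wire and using the Cauchy--Schwarz inequality gives
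\begin{equation}\label{eq:wire}
 \osc_{a\ge1}\alpha_a\le\sqrt{2n}\,\|h\|_K,\qquad\osc_b\beta_b\le\sqrt{2n}\,\|h\|_K.
\end{equation}

(a) Transfer target mass from $y_0$ to $y_n$ at unit rate. Then $\dot\pi_{ab}=K_{ab}h_{ab}$ with $h$ additive, and
\[
 \sum_{a,b}\dot\pi_{ab}(\alpha_a+\beta_b)=\beta_n-\beta_0\qquad\text{for all }\alpha,\beta.
\]
Testing against $h$ itself and using \eqref{eq:wire} gives $\|h\|_K\le\sqrt{2n}$. Testing against $b-a+\frac12$ and using \eqref{eq:chain} gives
\[
 n\le\tfrac12\sum|\dot\pi_{ab}|+\sqrt{\eta n}\,\|h\|_K\le\tfrac12\sum|\dot\pi_{ab}|+\tfrac n2.
\]
The claim follows from Proposition~\ref{prop:reduction}, with source and target interchanged.

(b) We may take $\eta=c_0\sigma^4$. Add a light source atom $x_0=0$, with $K_{0b}=\eta/n^2$ for all $b$. This row has the required form because $\psi\equiv0$. From now on $\|\cdot\|_K$ includes it. The total mass of $K$ is at most $5n$, so $\rho_0\ge\eta/(5n^2)$.

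We choose velocities that raise the potential by $\sigma$ at each step of the wire. Let $v_0=v_n=0$ and
\[
 v_b=\sigma\,\frac{x_{b+1}-x_b}{\|x_{b+1}-x_b\|^2}\qquad(1\le b<n),
\]
so that $\|v\|_\infty\le1$. Put $\tilde\beta_0=-\sigma$ and $\tilde\beta_b=\ip{x_b}{v_b}-\sigma b$ for $b\ge1$. Put $\tilde\alpha_a=\sigma a$ for $a\ge1$, and let $-\tilde\alpha_0$ be the average of the $\tilde\beta_b$. The matrix $\tilde r_{ab}=\ip{x_a}{v_b}-\tilde\alpha_a-\tilde\beta_b$ satisfies
\begin{gather*}
 \tilde r_{a,a-1}=\tilde r_{aa}=0,\qquad|\tilde r_{ab}|\le2+|a-b|\qquad(a\ge1),\\
 \textstyle\sum_b\tilde r_{0b}=0,\qquad|\tilde r_{0b}-\sigma(b-n/2)|\le2.
\end{gather*}
The matrix $r$ of Lemma~\ref{lem:linear} equals $\tilde r-h$, where $h=\Pi\tilde r$. Write $h_{ab}=\alpha_a+\beta_b$. Using \eqref{eq:chain} for the rows $a\ge1$ and \eqref{eq:wire} for the row $a=0$,
\[
 \|h\|_K^2=\sum K_{ab}\tilde r_{ab}h_{ab}
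 \le2\sqrt{\eta n}\,\|h\|_K+\frac\eta{n^2}\sum_b|\tilde r_{0b}|\,\osc\beta
 \le C\sqrt{\eta n}\,\|h\|_K.
\]
Both oscillations in \eqref{eq:wire} are therefore at most $C\sqrt\eta\,n=C\sqrt{c_0}\,\sigma^2n$. The row $a=0$ of $h$ sums to zero, as do those of $r$ and $\tilde r$, so $|h_{0b}|$ obeys the same bound.

Up to a constant, $\dot\phi=\tilde\alpha+\alpha$. If $c_0$ is small enough, it follows that $\dot\phi_n-\dot\phi_1\ge\sigma n/2$. Moreover, by \eqref{eq:A} and \eqref{eq:spread},
\[
 \|(Av)_0\|\ge\eps^{-1}\bigl(\sigma^2n-2-C\sqrt{c_0}\,\sigma^2n\bigr)-1\ge\frac{\sigma^2n}{2\eps}.
\]
Since $\|Av\|_q\ge\rho_0^{1/q}\|(Av)_0\|$, Proposition~\ref{prop:reduction} completes the proof.
\end{proof}

In fixed dimension, the wire must fill a positive fraction of the available space without leaking. We use a lattice version of the curve of positive area of \citet{Osgood03}. The proof is in Appendix~\ref{sec:path}.

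\begin{lemma}\label{lem:path}
Let $k\ge1$ and $n=3^{j+1}-2j-3$, with $j$ sufficiently large in terms of $k$. There is a nearest-neighbor path $z_0,\dots,z_n$ in $\mathbb Z^k$ such that, for all $a,b$,
\[
 \|z_a-z_b\|^2\ge\log(1+|a-b|),\qquad\|z_b\|\le C_kn^{1/k},\qquad
 \Bigl\|\sum_b(b-n/2)z_b\Bigr\|\ge c_kn^{2+1/k}.
\]
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:fixed}--\ref{thm:others}]
\emph{The case $q>p$.} Take $x_1=y_1=e_1$ and $x_2=y_2=-e_1$, and let $\pi$ be proportional to $\bigl(\begin{smallmatrix}1&t\\t&t\end{smallmatrix}\bigr)$ with $t=e^{-4/\eps}$. This matrix satisfies \eqref{eq:cross}, so it is an entropic coupling. For $v_1=0$ and $v_2=e_2$ we have $f=0$ and $\|(Av)_2\|=1/2$. Since $\rho_2=\mu_2\le2t$, we get $\|A\|_{p\to q}\ge\frac12(2t)^{1/q-1/p}$, as required.

\emph{The case $q\le2\le p$.} We use the example of \citet{DNWP24}. Let $\rho$ be uniform on $\pm e_2$ and $\mu_t$ uniform on $\pm(e_1\cos t+e_2\sin t)$. For small $t\ge0$, $\|T_\eps^{\mu_t}(\pm e_2)\|=\tanh(\eps^{-1}\sin t)$ and $W_\infty(\mu_0,\mu_t)\le t$. Letting $t\to0$ gives $\Lambda_{p,q}\ge1/\eps$.

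\emph{Reductions.} By the duality $\Lambda_{p,q}=\Lambda_{q',p'}$, the remaining cases reduce to $2\le q\le p$. There $\Lambda_{p,q}\ge\Lambda_{\infty,q}$ and $1-2/q=2\theta$. Dirac targets show that all our constants are at least $1$. We may therefore assume that $\eps$ is small, with a threshold that depends on $d$ only in the fixed-dimensional statements.

\emph{A chain in fixed dimension.} Let $k=d-1$, and let $M$ be a constant to be chosen. Take the longest path in Lemma~\ref{lem:path} for which $M\sqrt\eps\,C_kn^{1/k}\le1/2$. Successive admissible values of $n$ have ratio at most $5$, so $M\sqrt\eps\,n^{1/k}\asymp_d1$. Put $w_b=M\sqrt\eps\,z_b$ and $\bar w_a=(w_{a-1}+w_a)/2$. Define points of $B$ by
\[
 y_b=\bigl(w_b,-\tfrac12\|w_b\|^2\bigr),\qquad x_a=t_a(\bar w_a,1),
\]
where $t_a$ alternates between $1/4$ and $1/2$. With $\psi\equiv0$ and $\phi_a=\ip{x_a}{y_a}$, we have
\begin{equation}\label{eq:K}
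 K_{ab}=\exp\Bigl(-\frac{t_aM^2}4\bigl(\|z_b-z_{a-1}\|^2+\|z_b-z_a\|^2-1\bigr)\Bigr).
\end{equation}
This equals $1$ for $b\in\{a-1,a\}$. For other $b$ we have $\|z_b-z_{a-1}\|\ge1$, so $K_{ab}\le(1+|a-b|)^{-M^2/16}$. Thus \eqref{eq:chain} holds with an $\eta$ that depends only on $M$ and tends to zero as $M\to\infty$.

The last coordinate gives $\|x_{a+1}-x_a\|\ge1/4$. By Lemma~\ref{lem:path}, \eqref{eq:spread} then holds with some $\sigma=c_d$ that does not depend on $M$. Fix $M=M(d)$ so that $\eta\le c_0\sigma^4$. Now $n\asymp_d\eps^{-(d-1)/2}$, and Lemma~\ref{lem:chain}(b) gives
\[
 \Lambda_{\infty,q}\ge c_d\,\eps^{-1-(d-1)\theta},\qquad\Lpot\ge c_d\,\eps^{-(d-1)/2}.
\]

For $\Lcpl$, take instead $k=d$, $y_b=w_b$, $x_a=\bar w_a$, $\psi_b=\frac12\|w_b\|^2$ and $\phi_a=\ip{x_a}{y_a}-\psi_a$. Then \eqref{eq:K} holds with $t_a=1$, and $n\asymp_d\eps^{-d/2}$. For large $M$, Lemma~\ref{lem:chain}(a) applies.

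\emph{A chain in high dimension.} Let $\delta=8\eps\log(1/\eps)$ and $n+1=\lfloor e^{(1-2\delta)/(3\eps)}\rfloor$, so that $n\ge c\,\eps^{16/3}e^{1/(3\eps)}$. The function $t\mapsto\max\{0,\log\frac{1+n}{1+|t|}\}$ is even, convex on $[0,\infty)$, and compactly supported. It is positive definite by P\'olya's criterion. Hence there are vectors $w_0,\dots,w_n\in\R^{n+1}$ with
\[
 \ip{w_a}{w_b}=3\eps\log\frac{1+n}{1+|a-b|}+\delta\,\mathbf 1_{a=b}.
\]
They satisfy $\|w_b\|^2\le1-\delta$. Define points of the unit ball of $\R^{n+2}$ by
\[
 y_b=\bigl(w_b,\sqrt\delta\,b/n\bigr),\qquad x_a=\bigl(\tfrac12(w_{a-1}+w_a),0\bigr),
\]
and take $\psi\equiv0$ and $\phi_a=\ip{x_a}{y_a}$. Then $K_{a,a-1}=K_{aa}=1$. If $b$ is at distance $m\ge1$ from $\{a-1,a\}$, then
\[
 K_{ab}=e^{-\delta/(2\eps)}\Bigl(\frac2{(m+1)(m+2)}\Bigr)^{3/2}\le\frac{C\eps^4}{m^3}.
\]
So \eqref{eq:chain} holds with $\eta\le C\eps^4\log(n+1)\le C\eps^3$. We have $\|x_{a+1}-x_a\|^2\ge\delta/2$, and the last coordinate of the $y_b$ shows that \eqref{eq:spread} holds with $\sigma=\sqrt\delta/12$. For small $\eps$, both parts of Lemma~\ref{lem:chain} apply. They give
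\[
 \Lambda_{\infty,q}\ge c\,\eps^2n^{2\theta}\ge c\,\eps^8e^{2\theta/(3\eps)},\qquad
 \min\{\Lpot,\Lcpl\}\ge c\,\eps^8e^{1/(3\eps)}.\qedhere
\]
\end{proof}

\section{Application: Computation and estimation with polynomial constants}\label{sec:app}

Sinkhorn's algorithm is usually stopped when its marginal error is small. Theorem~\ref{thm:others} shows that this observable error controls the true error linearly. The constant does not depend on the number of atoms or on their weights.

\begin{corollary}[An a posteriori bound]\label{cor:sinkhorn}
Let $d\ge2$ and $0<\eps\le1$, and let $\rho,\mu$ be probability measures on $B$. Let $\pi'$ have density $a(x)b(y)e^{\ip xy/\eps}$ with respect to $\rho\otimes\mu$, with $\log a$ and $\log b$ bounded, and suppose that its first marginal is $\rho$. Let $\mu'$ be its second marginal, and $T'(x)=\E_{\pi'}[Y\mid X=x]$. Then
\[
 \tv(\pi',\pi_\eps^\mu)\le C_d\,\eps^{-d/2}\,\tv(\mu',\mu),\qquad
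 \|T'-T_\eps^\mu\|_{L^1(\rho)}\le C_d\,\eps^{-(d-1)/2}\,\tv(\mu',\mu).
\]
\end{corollary}

\begin{proof}
By Section~\ref{sec:eot}, $\pi'=\pi_\eps^{\mu'}$. Apply Theorem~\ref{thm:others}.
\end{proof}

We turn to estimation from $n$ samples. For arbitrary bounded measures, \citet{RS25} bound the $L^2$ error of the empirical entropic map by $n^{-1/2}$ times a constant exponential in $1/\eps$. \citet{Str24} obtains a polynomial constant with the slower rate $n^{-1/4}$. The results we know that combine a fast rate with a polynomial constant require more structure, such as a density bounded below on a manifold or on a convex set \citep{Str24,GNS26}. If the error is measured in $L^1$, no such structure is needed.

\begin{theorem}[Parametric rate for arbitrary bounded measures]\label{thm:stat}
Let $d\ge2$ and $0<\eps\le1$. Let $\rho,\mu$ be probability measures on $B$, and let $\hat\mu$ be the empirical measure of independent samples $Y_1,\dots,Y_n$ from $\mu$. Then
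\[
 \E\,\|T_\eps^{\hat\mu}-T_\eps^\mu\|_{L^1(\rho)}\le C_d\,\eps^{-(3d-2)/4}\,n^{-1/2}.
\]
\end{theorem}

\begin{proof}
Let $\gamma$ be the density of $\pi_\eps^\mu$. We first bound its second moment by a covering argument, in the spirit of \citet{Str24}. Partition the ball of radius $2$ into at most $C_d\,\eps^{-d/2}$ sets of diameter at most $2\sqrt\eps$, and pull the partition back by $(x,y)\mapsto x+y$. By \eqref{eq:minty} and \eqref{eq:density}, the integral of $\gamma$ against $\pi_\eps^\mu$ over each part is at most $e$. Hence $\iint\gamma^2\dd\rho\dd\mu\le C_d\,\eps^{-d/2}$. Set
\[
 w(x)=\frac1n\sum_{l=1}^n\gamma(x,Y_l),\qquad m(x)=\frac1n\sum_{l=1}^nY_l\,\gamma(x,Y_l).
\]
These are averages of independent terms, with means $1$ and $T_\eps^\mu(x)$. Therefore
\begin{equation}\label{eq:variance}
 \E\|w-1\|_{L^1(\rho)}+\E\|m-T_\eps^\mu\|_{L^1(\rho)}\le C_d\,\eps^{-d/4}n^{-1/2}.
\end{equation}

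Let $\pi'$ have density $\gamma(x,y)/w(x)$ with respect to $\rho\otimes\hat\mu$. Its first marginal is $\rho$, and its conditional mean is $T'=m/w$. The measure with density $\gamma$ with respect to $\rho\otimes\hat\mu$ has second marginal $\hat\mu$, and its total variation distance from $\pi'$ is $\frac12\|w-1\|_{L^1(\rho)}$. Corollary~\ref{cor:sinkhorn}, applied with target $\hat\mu$, thus gives
\[
 \|T'-T_\eps^{\hat\mu}\|_{L^1(\rho)}\le C_d\,\eps^{-(d-1)/2}\|w-1\|_{L^1(\rho)}.
\]
Since $\|T'\|\le1$, we also have $\|T'-m\|\le|w-1|$ pointwise. The triangle inequality and \eqref{eq:variance} complete the proof.
\end{proof}

\section{Conclusion}

For arbitrary measures on a ball of fixed dimension $d\ge2$, the entropic Brenier map is Lipschitz from $W_p$ to $L^p$ with a polynomial constant for every $p$, and we have found the order of this constant. A polynomial bound that is also independent of the dimension exists only for $p=2$. Both facts come from one estimate on how far a current can travel in an entropic coupling. We have not determined the dimension-free exponential rate when $q>p$, the polynomial prefactor in Theorem~\ref{thm:free}, or the best power of $\eps$ in Theorem~\ref{thm:stat}.

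\appendix

\section{Construction of the lattice path}\label{sec:path}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
We construct paths that lie in a box $\prod_{i=1}^k[0,s_i]$ and join $0$ to the opposite corner, starting from the one-point path. At stage $j\ge1$, let $i\equiv j\pmod k$ and $g=2j$. The new path consists of five pieces:
\begin{enumerate}
\item the old path;
\item a \emph{bridge} of $g$ steps in the direction $e_i$;
\item the reflection of the old path in the hyperplane $\{\ip z{e_i}=s_i+g/2\}$, traversed backwards;
\item a second bridge of $g$ steps in the direction $e_i$;
\item the old path translated by $(2s_i+2g)e_i$.
\end{enumerate}
It joins opposite corners of the box in which $s_i$ is replaced by $3s_i+2g$. Its length satisfies $n_j=3n_{j-1}+4j$, so $n_j=3^{j+1}-2j-3$. For $j\ge k$, all sides of the box are of order $3^{j/k}$, with constants depending on $k$. This gives the bound on $\|z_b\|$.

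We prove the separation property by induction on $j$. Let $a<b$. If the part of the path from $z_a$ to $z_b$ contains a whole bridge, then the $i$th coordinates of these points differ by at least $g$, and $g^2=4j^2\ge\log(1+n_j)$.

Otherwise this part consists of $t\ge0$ bridge steps and of $m\ge0$ consecutive steps in a single copy of the old path. Thus $z_b-z_a=w+te_i$, with $\|w\|^2\ge\log(1+m)$ by induction. On each copy, the $i$th coordinate is minimal at the first point and maximal at the last. If $t>0$ and $m>0$, the $m$ steps start at the first point or end at the last, so $\ip w{e_i}\ge0$. In all cases,
\[
 \|z_b-z_a\|^2\ge\log(1+m)+t^2\ge\log(1+m+t).
\]

For the last property, let $n=n_j$ with $j>k$. Let $s_i$ be the side before stage $j$, and put $\zeta_b=\ip{z_b}{e_i}-(3s_i+2g)/2$. On the middle copy, $|\zeta_b|\le s_i/2$ and $|b-n/2|\le n/6$. Elsewhere, $|\zeta_b|\ge s_i/2$ and $\zeta_b$ has the sign of $b-n/2$. Hence
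\begin{align*}
 \Bigl\|\sum_b(b-n/2)z_b\Bigr\|\ge\sum_b(b-n/2)\zeta_b
 &\ge\frac{s_i}2\Bigl(\sum_b|b-n/2|-2\sum_{|b-n/2|\le n/6}|b-n/2|\Bigr)\\
 &\ge\frac{s_i}2\Bigl(\frac{n^2}4-\frac{n^2}{18}-Cn\Bigr).
\end{align*}
This is at least $c_kn^{2+1/k}$ for large $j$.
\end{proof}

\end{document}
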